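# Attainable Bounds on Causal Effects with More Leaky Instruments than Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaky instruments may affect the outcome directly, provided the norm of their direct effects stays below a threshold $\tau$. In linear models they yield sharp bounds on the average treatment effect, but these bounds depend on the inverse covariance matrix of the instruments. We determine what remains of them when that matrix is unknown and the $d$ instruments outnumber the $n$ samples. We assume Gaussian data and an instrument covariance with eigenvalues in a known interval $[1/K,1]$.

For $L_2$ leakage and $d^{1-1/k}\ll n\ll d^{1-1/(k+1)}$ with fixed $k\ge2$, the sharp interval is replaced by the solution set of a truncated matrix moment problem. With those moments held fixed, an explicit honest confidence set converges to this set. In the limit, no honest procedure excludes any of its points more often than its error level allows. This lower bound holds at every covariance matrix in the class, on average over rotations of the instruments, and rests on a new total variation inequality. The worst loss is exactly that of multiplying $\tau$ by an explicit constant.

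For $L_p$ leakage with $p>2$ and $n\le d^a$, $a<1$, we construct valid instruments for which every honest confidence set is longer in expectation than the sharp interval by a power of $d$.

## 1 Introduction

When a treatment and an outcome share unmeasured causes, instrumental variables (IVs) are among the few routes to the causal effect. The classical argument requires that instruments reach the outcome only through the treatment. This is hard to defend in Mendelian randomization, where the instruments are genetic variants that often influence several traits.

Watson et al. (2024) replace this exclusion criterion with a budget on the norm of the direct effects. They derive the interval of average treatment effects (ATEs) compatible with the budget and prove that it is sharp given the population covariance matrix. Their inference theory holds the number of instruments fixed. For many instruments, they suggest inserting a regularized covariance estimate into the population formula.

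We ask how close any method can come to the sharp interval in that setting. The budget constrains joint regression coefficients, so it involves the inverse of a matrix that cannot be learned from $n\ll d$ observations. Yet the bounds are only two numbers, and it is conceivable that they can be learned anyway.

We answer the question for Gaussian data whose instrument covariance is unstructured, with eigenvalues in a known interval.

- **What the sample reveals.** The instruments define a matrix-valued spectral measure whose $j$th moment becomes estimable at $n\approx d^{1-1/j}$. After a random rotation of the instruments, two laws with the same estimable moments, and all but a few eigenvalues in common, cannot be told apart (Thm. 1).
- **The attainable bounds.** For $L_2$ leakage this creates a second partial identification problem, whose solution is exactly what honest inference can attain. The result holds at each law, up to rotation, and has a finite-sample form (Thm. 2). We also find the exact worst-case loss (Thm. 3).
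- **Larger norms.** For $p>2$, including separate bounds on each instrument, the loss can grow polynomially in $d$ whenever $n\le d^a$ with $a<1$ (Thm. 4).

Sect. 2 fixes the model and Sect. 3 states the results. Sect. 4 solves two cases in closed form. Earlier work is reviewed in Sect. 5 and limitations in Sect. 6, and Sect. 7 concludes.

## 2 Problem Setup

**Notation.** An unmarked norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\preceq$ is the semidefinite order. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. Throughout, $2\le n\le d$ and

$$r_j:=\sqrt{d^{j-1}/n^j},\qquad \varepsilon_k:=\frac1{r_{k+1}}+\sqrt{n/d}.$$

Thus $r_1\le r_2\le\cdots$. We have $r_k\to0$ iff $n\gg d^{1-1/k}$, and $\varepsilon_k\to0$ iff $n\ll d^{1-1/(k+1)}$.

**The Leaky IV Setting.** Instruments $Z\in\mathbb R^d$, a treatment $X$ and an outcome $Y$ satisfy

$$X=\beta\cdot Z+\epsilon_x,\qquad Y=\gamma\cdot Z+\theta X+\epsilon_y,\qquad \|\gamma\|_p\le\tau .$$

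The errors are independent of $Z$ and may be correlated with each other. Put $V=(X,Y)^\top$ and

$$\Sigma=\operatorname{Cov}(Z),\quad S=\operatorname{Cov}(V),\quad \Lambda=[\Sigma_{zx},\Sigma_{zy}],\quad B=\Sigma^{-1}\Lambda=[\beta,\alpha].$$

Fix $K>1$ and let $J=[1/K,1]$. The class $\mathcal P_d$ consists of the centered Gaussian laws of $(Z,V)$ for which $\Sigma$ has spectrum in $J$, $0\prec S\preceq I$, and $\beta\ne0$. The two upper bounds fix the units. The sharp interval of Watson et al. is

$$\Theta(P,\tau)=\{\theta:\|\alpha-\theta\beta\|_p\le\tau\}.$$

Each of its points is the ATE of a leaky IV model that generates $P$. We take $p=2$ except in Sect. 3.3.

**Honest Inference.** A confidence set $\hat C$ based on $n$ independent observations is *honest at level $1-\eta$* if

$$P^n(\theta\in\hat C)\ge1-\eta\quad\text{for all }P\in\mathcal P_d\text{ and }\theta\in\Theta(P,\tau).$$

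This asks only for coverage of the true ATE. The set may be randomized and need not be an interval. We assume it is jointly measurable and write $|\hat C|$ for its Lebesgue measure.

Replacing $Z$ by $OZ$, with $O$ orthogonal, preserves $\mathcal P_d$ and the $L_2$ bounds. Let $\bar P^n$ be the law of the sample when a single uniformly random $O$ is applied to all observations. Our lower bounds are stated under $\bar P^n$, so each also holds for some fixed rotation. For rotation invariant procedures they hold under $P^n$ itself. These include the plug-in bounds with covariance shrinkage toward a multiple of the identity.

**The Leakage Spectrum.** Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $\Sigma$. The *leakage spectrum* of $P$ is the matrix-valued measure

$$\mu_P=\sum_{i=1}^d (B^\top u_i)(B^\top u_i)^\top\,\delta_{\lambda_i}.$$

All matrix measures below take positive semidefinite values. Write $M_j(\mu)=\int x^j\,d\mu$ and $M_j=M_j(\mu_P)=B^\top\Sigma^jB$. Then $M_j\preceq M_1\preceq S$ for $j\ge1$. With $w_\theta=(-\theta,1)^\top$,

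$$\|\alpha-\theta\beta\|^2=w_\theta^\top M_0\,w_\theta .$$

The sharp bounds are therefore determined by the total mass of the leakage spectrum.

## 3 Theory

We first describe the information in the sample and then convert it into bounds. All proofs are in Appx. A.

### 3.1 What the sample reveals

For $j\ge2$, the moment $M_j=\Lambda^\top\Sigma^{j-2}\Lambda$ involves no inverse. The following rates are due to Kong and Valiant (2018).

**Lemma 1** (*Estimable moments*). Let $2\le k\le n$. There are rotation invariant estimators such that, for all $P\in\mathcal P_d$,

$$\mathbb E\|\hat S-S\|^2\le C_kr_1^2,\qquad \mathbb E\|\hat M_j-M_j\|^2\le C_kr_j^2\quad(2\le j\le k).$$

The next two results allow $V$ to have any dimension $q$. The definitions of $S$, $B$ and $M_j$ are unchanged.

**Lemma 2** (*Realizing a spectrum*). Let $\mu$ be a $q\times q$ matrix measure on a compact set $J_0\subset\mathbb R$, and let $\ell=(k+1)q(q+1)/2$. There are $x_i\in J_0$ and $b_i\in\mathbb R^q$ with

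$$M_j(\mu)=\sum_{i=1}^{\ell}x_i^j\,b_ib_i^\top\qquad(0\le j\le k).$$

If $J_0=J$, $M_1(\mu)\preceq S$ and $d\ge\ell$, some centered Gaussian law has these moments and $\operatorname{Cov}(V)=S$. Of its $d$ instrument eigenvalues, $d-\ell$ may be chosen freely in $J$.

Our main technical result is a converse to Lemma 1.

**Theorem 1** (*Indistinguishability*). Let $P,P'$ be centered Gaussian laws of $(Z,V)\in\mathbb R^d\times\mathbb R^q$ with the same $S\succ0$. Suppose the spectra of $\Sigma$ and $\Sigma'$ lie in $J$ and agree, with multiplicity, except for at most $s$ eigenvalues. For every $k\ge2$,

$$\operatorname{TV}(\bar P^n,\bar P'^n)\le C\Bigg(\sum_{j=2}^k\frac{\|S^{-1/2}(M_j-M_j')S^{-1/2}\|}{r_j}+\varepsilon_k\Bigg),$$

where $C$ depends only on $k,q,s,K$.

The shared eigenvalues are arbitrary, and $B$ may be spread over all eigenvectors. The weights $1/r_j$ match the rates of Lemma 1. The quantity we need, $M_0$, does not appear on the right.

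### 3.2 Scalar $\tau$-exclusion

For $t\ge0$, let $\mathcal F_k^t(P)$ be the set of $2\times2$ matrix measures $\mu$ on $J$ that satisfy

$$M_1(\mu)\preceq S,\qquad \|M_j(\mu)-M_j\|\le t\,r_j\quad(2\le j\le k).\tag{1}$$

Define

$$\Theta_k^t(P,\tau)=\{\theta:\ w_\theta^\top M_0(\mu)w_\theta\le\tau^2\text{ for some }\mu\in\mathcal F^t_k(P)\}.\tag{2}$$

We call $\Theta_k:=\Theta_k^0$ the *attainable set of order $k$*. It contains $\Theta$ and depends on $P$ only through the *profile* $(S,M_2,\dots,M_k)$. Moment sequences of matrix measures on an interval are described by block Hankel inequalities (Dette and Studden, 2002). Membership in (2) is therefore a semidefinite feasibility problem whose size depends only on $k$.

Let $\hat C_t$ be the set (2) with $M_j$ replaced by $\hat M_j$ and $S$ by $\hat S+tr_1I$ in (1).

**Theorem 2** (*Attainable bounds*). Let $k\ge2$ and $P\in\mathcal P_d$, and let $\sigma$ be the smallest eigenvalue of $S$. The following hold with $C=C(k,K)$.

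(a) If $n\ge k$ and $t>0$, then with probability at least $1-C/t^2$,

$$\Theta_k(P,\tau)\subseteq\hat C_t\subseteq\Theta_k^{5t/\sigma}(P,\tau).$$

In particular, $\hat C_t$ is honest at level $1-C/t^2$.

(b) If $\hat C$ is honest at level $1-\eta$, then for every $t\ge0$ and $\theta\in\Theta^t_k(P,\tau)$,

$$\bar P^n(\theta\in\hat C)\ge1-\eta-C(t/\sigma+\varepsilon_k).$$

If $n\le d^a$ with $a<1$, we can choose $k$ so that $\varepsilon_k\to0$. For fixed $\sigma$ and fixed error probabilities, the two parts then differ only by a constant factor in $t$. This covers weak instruments and the transitions $n\asymp d^{1-1/j}$. Between transitions, the constant disappears.

**Corollary 2.1** (*Exact limit*). Let $P_d\in\mathcal P_d$ share one profile, and fix $\tau$. Then $\Theta_k$ is a fixed compact set.

(a) If $n\gg d^{1-1/k}$ and $t=r_k^{-1/2}$, then with probability tending to one, $\hat C_t$ contains $\Theta_k$ and lies in any given neighborhood of it. If $\Theta_k$ is empty, then $\hat C_t$ is empty with probability tending to one.

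(b) If $n\ll d^{1-1/(k+1)}$, every set that is honest at level $1-\eta$ satisfies

$$\bar P_d^n(\theta\in\hat C)\ge1-\eta-o(1)\quad\text{uniformly over }\theta\in\Theta_k.$$

Its expected length under $\bar P^n_d$ is at least $(1-\eta-o(1))|\Theta_k|$.

Watson et al. divide thresholds into an infeasible region $\tau<\check\tau$, an error region and a valid region. Here $\check\tau$ is the least $\tau$ with $\Theta(P,\tau)\neq\emptyset$. With few samples, the first region splits in two. Let $\check\tau_{(k)}$ be the infimum of the $\tau$ with $\Theta_k(P,\tau)\ne\emptyset$.

**Corollary 2.2** (*An irrefutable region*). In the setting of Corollary 2.1, let $d^{1-1/k}\ll n\ll d^{1-1/(k+1)}$. Consider tests of $H_0:\Theta(P,\tau)\ne\emptyset$ over $\mathcal P_d$.

- If $\tau<\check\tau_{(k)}$, there is a test with size tending to zero and power tending to one.
- If $\check\tau_{(k)}<\tau<\check\tau$, then $H_0$ is false, but every level-$\eta$ test has power at most $\eta+o(1)$ under $\bar P_d^n$.

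To compare $\Theta_k$ with $\Theta$, define

$$E_k=\min_{Q\in\operatorname{span}(x^2,\dots,x^k)}\ \max_{x\in J}|1-Q(x)|,\qquad \Gamma_k=\sqrt{\frac{1+E_k}{1-E_k}} .$$

**Theorem 3** (*Inflation of the threshold*). For $k\ge2$, every $P\in\mathcal P_d$ and every $\tau\ge0$,

$$\Theta(P,\tau)\subseteq\Theta_k(P,\tau)\subseteq\Theta(P,\Gamma_k\tau).$$

Let $A$ be any $2\times 2$ matrix with $0\preceq A\preceq I$ and $A_{11}>0$. For each $d\ge3(k+1)$, some $P\in\mathcal P_d$ with $M_0=A$ makes the second inclusion an equality for all $\tau$. Its profile does not depend on $d$. Moreover, with $\varrho=(\sqrt K-1)/(\sqrt K+1)$,

$$\Gamma_2=K,\qquad\Gamma_3=\frac{2(K^2+K+1)^{3/2}}{3\sqrt3\,K(K+1)},\qquad \varrho^k\le E_k\le2kK\varrho^{k-1}.$$

A matrix $A$ of rank one gives valid instruments, and the attainable interval is then exactly $\Gamma_k$ times as long as the sharp one. A matrix of rank two gives $\check\tau=\Gamma_k\check\tau_{(k)}>0$.

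Since $\Gamma_k>1$ for every $k$, no sample size $d^a$ with $a<1$ recovers the sharp bounds at all laws. More precisely, for $0<\epsilon<K-1$, let $k(\epsilon)$ be the least $k$ with $\Gamma_k\le1+\epsilon$. In the sense of Corollary 2.1, inflation by at most $1+\epsilon$ is always achievable if $n\gg d^{1-1/k(\epsilon)}$. It is not always achievable if $n\ll d^{1-1/k(\epsilon)}$. As $\epsilon\to0$, we have $k(\epsilon)\sim\log(1/\epsilon)/\log(1/\varrho)$.

### 3.3 Vector $\tau$-exclusion

A common bound on each $|\gamma_j|$ is the case $p=\infty$. For $p>2$, a single strong instrument makes the sharp interval short, however many others there are. The sample may be unable to certify that any instrument is strong. Put $\omega_d=d^{1/2-1/p}$ for finite $p$, and $\omega_d=\sqrt{d/\log d}$ for $p=\infty$.

**Theorem 4** (*Polynomial loss*). Fix $p\in(2,\infty]$, $\tau>0$ and $a\in(0,1)$, and let $n\le d^a$. There are $b,c>0$, depending only on $K,a,p$, with the following property. For any sequence of sets that are honest at level $1-\eta$, there are laws $P_d\in\mathcal P_d$ with $\alpha=0$ and $|\beta_1|=b$ such that

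$$\Theta(P_d,\tau)\subseteq[-\tau/b,\tau/b],\qquad \mathbb E_{P_d}|\hat C|\ge(1-\eta-o(1))\,c\,\tau\,\omega_d .$$

On these laws, the following lengths are achieved with probability tending to one by sets that are honest at level $1-o(1)$:

- $O(d^{1/2-1/p})$, if $n\gg\sqrt d$;
- $2\tau/b+o(1)$, if $\Sigma$ is revealed and $n\to\infty$.

The instruments in this example are valid, with true ATE zero. The bound $K$ on their condition number may be arbitrarily close to one.

## 4 Examples

We return to $p=2$ and solve the moment problem in two cases.

**The first regime.** When $\sqrt d\ll n\ll d^{2/3}$, the limiting bounds depend only on marginal covariances.

**Proposition 1.** For every $P\in\mathcal P_d$,

$$\Theta_2(P,\tau)=\{\theta:\|\Sigma_{zy}-\theta\Sigma_{zx}\|\le\tau\},\qquad \check\tau_{(2)}^2=\frac{\det(\Lambda^\top\Lambda)}{\|\Sigma_{zx}\|^2}.$$

This is the formula of Watson et al. with $\Sigma$ replaced by its upper bound $I$. The determinant is the tetrad quantity that they use to test exact exclusion. In this regime it also decides which positive thresholds can be refuted.

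**Valid instruments.** Let $\beta^{(m)}$ minimize $\mathbb E(X-y\cdot Z)^2$ over $y\in\operatorname{span}(\Sigma_{zx},\Sigma\Sigma_{zx},\dots,\Sigma^{m-1}\Sigma_{zx})$. This is the population partial least squares fit with $m$ components.

**Proposition 2.** Let $P\in\mathcal P_d$ have $\alpha=\theta^*\beta$, and let $m\ge1$. Then

$$\Theta_{2m+1}(P,\tau)=\{\theta:|\theta-\theta^*|\le\tau/\|\beta^{(m)}\|\}.$$

For $\tau>0$, this equals the sharp interval iff $\beta$ is a combination of at most $m$ eigenvectors of $\Sigma$.

A strict loss therefore occurs whenever $\beta$ is spread over more than $m$ distinct eigenvalues. For a sense of scale, the Toeplitz design simulated by Watson et al. has condition number approaching $9$ as $d$ grows. For $K=9$, the worst-case factors are $\Gamma_2=9$ and $\Gamma_3\approx3.71$.

## 5 Related Work

Bounded violations of exclusion were studied by Conley et al. (2012), and the $L_p$ formulation used here is that of Watson et al. (2024). Penn et al. (2025) extend it to nonconvex budgets, with confidence sets for a fixed number of instruments. Armstrong and Kolesár (2021) give efficiency bounds for confidence intervals when a fixed number of moment conditions are locally misspecified. Masten and Poirier (2021) study the smallest relaxations that the population does not falsify. For many valid instruments, Mikusheva and Sun (2022) identify a $\sqrt d$ barrier to consistent testing. The loss we describe persists far above that barrier.

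The closest statistical work concerns explained variance in dense regression. Dicker (2014) and Verzelen and Gassiat (2018) obtain consistency at $n\gg\sqrt d$ when the design covariance is known. Kong and Valiant (2018) handle unknown covariance by estimating the moments in Lemma 1 and applying polynomial approximation. Our upper bound builds on their idea. They also prove a worst-case lower bound, with sample size of the form $d^{1-1/\log(1/\epsilon)}$ for error $\epsilon$ on well-conditioned designs. Thm. 1 applies at each covariance matrix, allows several responses, and gives the exact order of the information in each moment. These features let us determine the attainable set itself.

The duality between moment matching and polynomial approximation in Thm. 3 is standard (Lepski et al., 1999; Cai and Low, 2011). Proposition 2 uses the classical link between conjugate gradients and Gauss quadrature (Golub and Meurant, 2010). The difficulty of inferring one regression coefficient under an unknown design, which drives Thm. 4, is studied by Cai and Guo (2017) and Bradic et al. (2022).

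The proof of Thm. 1 concerns the Gram matrix of the observations. A Wishart matrix is close to Gaussian in total variation only when $n^3\ll d$ (Jiang and Li, 2015; Bubeck et al., 2016), and Chételat and Wells (2019) describe a sequence of further phases. We avoid approximating its density. Instead we combine Gaussian interpolation with the integration by parts method of Malliavin calculus (Nualart, 2006), and show that the resulting constants do not depend on dimension.

## 6 Discussion

The lower bounds apply to any model class that contains $\mathcal P_d$. The upper bounds are proved for Gaussian data and known $K$. Constants depend on $k$, and we make no quantitative claim when $k$ grows with $d$.

Our class leaves the eigenvectors of $\Sigma$ unrestricted. Knowledge of banded linkage disequilibrium, sparsity of $\beta$, or a large reference panel could permit shorter intervals. A regularized plug-in method that reports shorter intervals than ours needs such information to justify its coverage.

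We have not treated $1\le p<2$. For $p>2$ we give an example rather than a characterization at every law. At $p=\infty$, our two bounds for that example differ by a factor $\sqrt{\log d}$.

## 7 Conclusion

In Gaussian models with a well-conditioned but unknown instrument covariance, having fewer samples than instruments adds a second layer of partial identification. For $L_2$ leakage, the sample reveals finitely many moments of the leakage spectrum. Up to rotation, the best honest bounds are exactly those that these moments imply. For $p>2$, the same ignorance can cost a power of the number of instruments. Structured covariances and norms below $L_2$ remain open.

## A Proofs

### A.1 Proof of Lemma 1

Take $\hat S$ to be the empirical second moment matrix of $V$. Each entry has variance at most $2/n$.

Form $k$ disjoint folds of size $m=\lfloor n/k\rfloor$, with empirical matrices $\hat\Lambda_i$ and $\hat\Sigma_i$. Let $\hat M_j$ be the symmetric part of $\hat\Lambda_j^\top\hat\Sigma_{j-1}\cdots\hat\Sigma_2\hat\Lambda_1$. It is rotation invariant, and independence makes it unbiased.

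If $U$ is a centered scalar that is jointly Gaussian with $Z$, then

$$\operatorname{Cov}(ZU)=\operatorname{Var}(U)\Sigma+\Sigma_{zu}\Sigma_{zu}^\top\preceq2\operatorname{Var}(U)I.$$

Let $y_1$ be a column of $\hat\Lambda_1$, and put $y_i=\hat\Sigma_iy_{i-1}$. Then $\|\mathbb Ey_i\|\le1$. The law of total covariance gives $\operatorname{Cov}(y_i)\preceq v_iI$, where

$$v_0=0,\qquad v_i=v_{i-1}+\frac2m(1+dv_{i-1}).$$

By the same calculation, the inner product of $y_{j-1}$ with a column of $\hat\Lambda_j$ has variance at most $v_j$. Finally, $1+dv_j=(1+2d/m)^j$, so $v_j\le C_kr_j^2$. ∎

### A.2 Proof of Lemma 2

The case $\mu=0$ is trivial, so normalize $\operatorname{tr}M_0(\mu)=1$. The set

$$\{(x^jbb^\top)_{j=0}^k:x\in J_0,\ \|b\|=1\}$$

is compact and lies in an affine space of dimension $\ell-1$. The density of $\mu$ with respect to $\operatorname{tr}\mu$ is positive semidefinite with trace one. Hence the moment vector of $\mu$ lies in the convex hull of this set, and Carathéodory's theorem gives the representation.

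For the second claim, take $\Sigma$ diagonal with first entries $x_1,\dots,x_\ell$. Let $B$ have first rows $b_1^\top,\dots,b_\ell^\top$ and all other rows zero. Set $V=B^\top Z+\epsilon$, with independent $\epsilon\sim\mathcal N(0,S-M_1(\mu))$. ∎

### A.3 Proof of Thm. 1

Constants depend only on $k,q,s,K$. Because of the term $\sqrt{n/d}$, we may assume that $n\le d/4$ and that $d$ exceeds any required constant. Replacing $V$ by $S^{-1/2}V$, we also assume $S=I$.

**Step 1: a canonical form.** Stack the observations into $\mathbf Z\in\mathbb R^{n\times d}$ and $\mathbf V\in\mathbb R^{n\times q}$, and put $H=\mathbf Z\mathbf Z^\top/\sqrt d$. Given the sample, $\mathbf ZO^\top$ has the same law as $[(\mathbf Z\mathbf Z^\top)^{1/2},0]\,O^\top$. It therefore suffices to compare the laws of $(\mathbf V,H)$.

A *configuration* consists of weights $\lambda_a\in[0,1]$ and loadings $f_a\in\mathbb R^q$, for $a\le d'$, where $d'\le2d$. We require that $\sum_af_af_a^\top=I$ and that at least $d$ weights lie in $J$. Let $L=\operatorname{diag}(\lambda_a)$, and let $F$ have rows $f_a^\top$. The configuration generates

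$$\mathbf V=\Xi F,\qquad H=\Xi L\Xi^\top/\sqrt d,$$

where $\Xi\in\mathbb R^{n\times d'}$ is standard Gaussian. Put $N_m=F^\top L^mF$, so that $N_0=I$.

The law $P$ corresponds to the following configuration. Take the eigenvalues $\lambda_a$ of $\Sigma$ with loadings $\sqrt{\lambda_a}B^\top u_a$. Add $q$ zero weights, whose loadings are the columns of $(I-M_1)^{1/2}$. Then $N_m=M_{m+1}$ for $m\ge1$.

Regard $(\mathbf V,H)$ as a point of $\mathcal O=\mathbb R^{n\times(q+n)}$. Call a function on $\mathcal O$ *admissible* if it is smooth and bounded, has bounded derivatives of every order, and depends on $H$ only through $H+H^\top$. Partial derivatives of admissible functions are admissible. Total variation distance is determined by the expectations of admissible functions $\phi$ with $|\phi|\le1$. Fix such a $\phi$.

**Step 2: removing derivatives at constant cost.** Let $\mathsf D$ denote differentiation in $\Xi$. For a function $\mathcal A$ of $\Xi$ with values in a Euclidean space, put

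$$\|\mathcal A\|_{m,u}=\sum_{j=0}^m\big(\mathbb E\|\mathsf D^j\mathcal A\|^u\big)^{1/u}.$$

Let $\mathsf D^*$ be the Gaussian adjoint, so that $\mathbb E\langle\mathcal B,\mathsf Dg\rangle=\mathbb E\langle\mathsf D^*\mathcal B,g\rangle$. We use two published facts.

(F1) For $m\ge1$ and $1<u<\infty$, we have $\|\mathsf D^*\mathcal B\|_{m-1,u}\le C_{m,u}\|\mathcal B\|_{m,u}$ on the corresponding Gaussian Sobolev space. The constant does not depend on the dimension of $\Xi$ or of the target space. This is the Hilbert-valued form of Meyer's inequalities (Nualart, 2006, Sect. 1.5, Prop. 1.5.7).

(F2) For a standard Gaussian $n\times N$ matrix $U$ and $t\ge0$,

$$\mathbb P(\|U\|_{\rm op}\ge\sqrt n+\sqrt N+t)\le e^{-t^2/2}.$$

If $N\ge n+4$ and $t\ge1$, its pseudoinverse satisfies

$$\mathbb P\Big(\|U^\dagger\|_{\rm op}\ge\frac{et\sqrt N}{N-n+1}\Big)\le t^{-(N-n+1)}$$

(Halko et al., 2011, Props. 10.1, 10.3 and 10.4).

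**Lemma 3.** For any configuration, any $m\le k+1$, and any polynomial function $\mathcal A$ of $\Xi$ with values in $\mathcal O^{\otimes m}$,

$$|\mathbb E\langle\mathcal A,\nabla^m\phi(\mathbf V,H)\rangle|\le C\|\mathcal A\|_{m,2^{m+1}}.$$

*Proof.* Select $d$ indices whose weights lie in $J$. Let $L^-$ be diagonal, with entries $1/\lambda_a$ at those indices and zero elsewhere. Let $\Pi$ be the orthogonal projector onto the vectors that are supported on those indices and orthogonal to the columns of $L^-F$. Then

$$\operatorname{rank}\Pi\ge d-q\ge d/2,\qquad\Pi L^-F=0,\qquad\Pi L^-L=\Pi.$$

Put

$$\bar\Xi=\Xi/\sqrt d,\qquad W=\bar\Xi\Pi\bar\Xi^\top,\qquad T=W^{-1}\bar\Xi\Pi L^-.$$

Almost surely $W$ is invertible, with $TF=0$ and $TL\bar\Xi^\top=I$. Define the $(q+n)\times d'$ matrix

$$R=\begin{bmatrix}F^\top(I-L\bar\Xi^\top T)\\ T/2\end{bmatrix}.$$

For $o=[v,A]\in\mathcal O$, direct multiplication gives $(oR)F=v$ and $(oR)L\bar\Xi^\top=A/2$. Moving $\Xi$ in direction $oR$ therefore moves $(\mathbf V,H)$ in direction $(v,(A+A^\top)/2)$. For admissible $g$ it follows that

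$$\langle o,\nabla g(\mathbf V,H)\rangle=\langle oR,\mathsf D[g(\mathbf V,H)]\rangle.\tag{3}$$

We next bound multiplication by $R$. Let $\kappa=1+\|\bar\Xi\|_{\rm op}+\|W^{-1}\|_{\rm op}$. The matrix $dW$ is standard Wishart with at least $d/2\ge2n$ degrees of freedom. By (F2),

$$\mathbb P(\|W^{-1}\|_{\rm op}\ge8e^2t^2)\le t^{-d/4}\qquad(t\ge1).$$

Together with the first part of (F2), this bounds any fixed moment of $\kappa$ by a constant once $d$ is large.

Differentiate $R$ in directions $U_1,\dots,U_i$, using $\mathsf D(W^{-1})=-W^{-1}(\mathsf DW)W^{-1}$. The result is a sum of boundedly many products of bounded length. Up to transposition, each product contains every $U_l/\sqrt d$ exactly once. Its other factors are $\bar\Xi$, $W^{-1}$ and fixed matrices of operator norm at most $K$. Thus

$$\|\mathsf D^iR[U_1,\dots,U_i]\|_{\rm op}\le C\kappa^C\prod_{l=1}^i\frac{\|U_l\|_{\rm op}}{\sqrt d}.\tag{4}$$

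Now take the $U_l$ to be independent standard Gaussian $n\times d'$ matrices. Then $\mathbb E\|U_l\|_{\rm op}^2\le Cd$. Also, any multilinear map $\mathcal T$ satisfies $\|\mathcal T\|^2=\mathbb E_U\|\mathcal T[U_1,\dots,U_j]\|^2$.

For a function $\mathcal B$ with values in a tensor power of $\mathcal O$, let $\mathcal BR$ denote right multiplication of its last factor by $R$. Note that $\|\mathcal BR\|\le\|\mathcal B\|\|R\|_{\rm op}$. Expand $\mathsf D^j(\mathcal BR)[U_1,\dots,U_j]$ by the Leibniz rule. In each term, the directions acting on $\mathcal B$ are independent of those acting on $R$. Averaging over them and using (4) gives, pointwise in $\Xi$,

$$\|\mathsf D^j(\mathcal BR)\|\le C\kappa^C\sum_{i\le j}\|\mathsf D^i\mathcal B\|.$$

By Cauchy–Schwarz, for $j\le k+1$ and $2\le u\le2^{k+1}$,

$$\|\mathcal BR\|_{j,u}\le C\|\mathcal B\|_{j,2u}.\tag{5}$$

These pointwise derivatives are also Sobolev derivatives. Indeed, the same bounds hold uniformly when $W^{-1}$ is replaced by $(W+\epsilon I)^{-1}$, and dominated convergence applies as $\epsilon\to0$.

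Set $\mathcal A_m=\mathcal A$ and $\mathcal A_{j-1}=\mathsf D^*(\mathcal A_jR)$. Applying (3) to the entries of $\nabla^{j-1}\phi$ gives

$$\mathbb E\langle\mathcal A_j,\nabla^j\phi\rangle=\mathbb E\langle\mathcal A_{j-1},\nabla^{j-1}\phi\rangle.$$

By (F1) and (5), $\|\mathcal A_{j-1}\|_{j-1,2^j}\le C\|\mathcal A_j\|_{j,2^{j+1}}$. After $m$ steps we reach $|\mathbb E[\mathcal A_0\phi]|\le\|\mathcal A_0\|_{0,2}$, which proves the lemma. ∎

**Step 3: two moves between configurations.** Write $\nabla_i$ for the gradient in the $i$th row of $\mathbf V$, and put $\partial_{ij}=\partial/\partial H_{ij}$. On admissible functions, $\partial=(\partial_{ij})$ is a symmetric matrix of commuting operators. Let $\partial^m$ be its matrix power. If $\xi$ is column $a$ of $\Xi$, Gaussian integration by parts gives, for admissible $g$,

$$\mathbb E[\xi_ig]=\mathbb E[f_a\cdot\nabla_ig]+\frac{2\lambda_a}{\sqrt d}\sum_j\mathbb E[\xi_j\,\partial_{ji}g].\tag{6}$$

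Let $e^V_{ic}$ and $e^H_{ij}$ be the standard basis of $\mathcal O$. For $m\ge1$ and $\mathbf i=(i_0,\dots,i_m)$, put

$$e_{\mathbf i}=e^H_{i_0i_1}\otimes\cdots\otimes e^H_{i_{m-1}i_m}.$$

These $n^{m+1}$ tensors are orthonormal.

*Move A: transferring the loadings.* Suppose two configurations have the same weights, and their loadings $F,F'$ have disjoint sets of nonzero rows. We claim that the total variation distance between their laws is at most

$$C\Bigg(\sum_{m=1}^{k-1}\frac{\|N_m-N'_m\|}{r_{m+1}}+\frac1{r_{k+1}}\Bigg).\tag{7}$$

For $t\in[0,\pi/2]$, the loadings $F(t)=F\cos t+F'\sin t$ define a configuration. Disjointness gives

$$\Delta_m:=F(t)^\top L^m\dot F(t)=\sin t\cos t\,(N_m'-N_m),\qquad\Delta_0=0.$$

We have $\frac{d}{dt}\mathbb E\phi=\sum_{a,i}\mathbb E[\Xi_{ia}\,\dot f_a\cdot\nabla_i\phi]$. Apply (6) $k$ times, each time to the term that still contains an entry of $\Xi$, and sum over $a$. This gives

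$$\frac{d}{dt}\mathbb E\phi=\sum_{m=1}^{k-1}\Big(\frac2{\sqrt d}\Big)^m\sum_{i,j}\mathbb E\big[\nabla_j^\top\Delta_m\nabla_i(\partial^m)_{ji}\phi\big]+\Big(\frac2{\sqrt d}\Big)^k\sum_{i,j}\mathbb E\big[\zeta_j\cdot\nabla_i(\partial^k)_{ji}\phi\big],$$

where $\zeta_j$ is row $j$ of $\zeta=\Xi L^k\dot F(t)$.

The inner sum of the $m$th term pairs $\nabla^{m+2}\phi$ with the constant tensor

$$\sum_{\mathbf i,c,c'}(\Delta_m)_{cc'}\,e^V_{i_0c}\otimes e_{\mathbf i}\otimes e^V_{i_mc'},$$

whose norm is $n^{(m+1)/2}\|\Delta_m\|$. By Lemma 3, that term is at most $C\|\Delta_m\|/r_{m+1}$ in absolute value.

The remainder pairs $\nabla^{k+1}\phi$ with $\sum_{\mathbf i,c}\zeta_{i_0c}\,e_{\mathbf i}\otimes e^V_{i_kc}$. This tensor is $n^{k/2}$ times the image of $\zeta$ under a fixed linear isometry. The matrix $\zeta$ is linear in $\Xi$, and $\|\dot F\|^2=q$, so $\mathbb E\|\zeta\|^2=\|\mathsf D\zeta\|^2\le nq$. Its Sobolev norms are therefore at most $C\sqrt n$. By Lemma 3, the remainder is at most

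$$Cn^{(k+1)/2}d^{-k/2}=C/r_{k+1}.$$

Integrating over $t$ proves (7).

*Move B: changing an unloaded weight.* Suppose $f_a=0$, and vary $\lambda=\lambda_a$ through valid configurations. We claim that the law changes by at most $C\varepsilon_k$ in total variation.

With $\xi$ the $a$th column of $\Xi$, put $G_m=\sum_{i,j}\mathbb E[\xi_i\xi_j(\partial^m)_{ij}\phi]$. Then $\frac{d}{d\lambda}\mathbb E\phi=G_1/\sqrt d$. Integration by parts in $\xi_i$ gives

$$G_m=\mathbb E[\operatorname{tr}(\partial^m)\phi]+\frac{2\lambda}{\sqrt d}G_{m+1}.$$

Consequently,

$$\frac{d}{d\lambda}\mathbb E\phi=\sum_{m=1}^{k-1}\frac{(2\lambda)^{m-1}}{d^{m/2}}\mathbb E[\operatorname{tr}(\partial^m)\phi]+\frac{(2\lambda)^{k-1}}{d^{k/2}}G_k.$$

The coefficient tensor of $\operatorname{tr}(\partial^m)$ is $\sum_{\mathbf i:\,i_0=i_m}e_{\mathbf i}$, which has norm $n^{m/2}$. The tensor in $G_k$ is $\sum_{\mathbf i}\xi_{i_0}\xi_{i_k}e_{\mathbf i}$. It is $n^{(k-1)/2}$ times an isometric image of $\xi\xi^\top$, whose Sobolev norms are at most $Cn$. Lemma 3 yields

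$$\Big|\frac d{d\lambda}\mathbb E\phi\Big|\le C\sum_{m=1}^{k-1}(n/d)^{m/2}+\frac C{r_{k+1}}\le C\varepsilon_k.$$

Integrating over $\lambda$ proves the claim.

**Step 4: connecting $P$ to $P'$.** Start from the configuration of $P$. Apply Lemma 2 to the measure $\sum_af_af_a^\top\delta_{\lambda_a}$ on $[0,1]$, obtaining $(x_i,b_i)_{i\le\ell}$ with the same $N_0,\dots,N_k$. Append $\ell$ columns with zero weight and zero loading, which does not change the law. Then proceed as follows.

1. Raise the new weights to $x_1,\dots,x_\ell$ by Move B.
2. Replace the original loadings by $b_1,\dots,b_\ell$ on the new columns by Move A. The sum in (7) vanishes.
3. The original columns are now unloaded. Change at most $s$ of their weights within $J$ by Move B, obtaining the spectrum of $\Sigma'$.
4. Replace the loadings by those of $P'$ on the original columns by Move A.
5. Lower the new weights to zero by Move B.

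The final configuration generates the law of $(\mathbf V,H)$ under $P'$. We have made at most $2\ell+s+2$ moves. Summing their costs and using $N_m=M_{m+1}$ proves the theorem. ∎

### A.4 Proof of Thm. 2

(a) By Lemma 1 and Markov's inequality, with probability at least $1-C/t^2$ we have $\|\hat S-S\|\le tr_1$ and $\|\hat M_j-M_j\|\le tr_j$ for $2\le j\le k$. On this event, every $\mu\in\mathcal F_k^0(P)$ satisfies the empirical constraints. This gives the first inclusion.

Conversely, suppose $\mu$ satisfies the empirical constraints. Then $\|M_j(\mu)-M_j\|\le2tr_j$. Also $M_1(\mu)\preceq(1+\epsilon)S$, where $\epsilon=2tr_1/\sigma$. Put $\mu'=\mu/(1+\epsilon)$, so that $M_1(\mu')\preceq S$ and $M_0(\mu')\preceq M_0(\mu)$. Since $\|M_j\|\le\sqrt2$ and $\sigma\le1$,

$$\|M_j(\mu')-M_j\|\le2tr_j+\sqrt2\,\epsilon\le5tr_j/\sigma.$$

This gives the second inclusion.

(b) By enlarging $C$, we may assume $d\ge3(k+1)$. Let $\mu$ witness $\theta\in\Theta_k^t$.

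We first ensure relevance. Let $\nu=c\,(1,\theta)^\top(1,\theta)\,\delta_1$, with $c>0$ small enough that $M_1(\nu)\preceq S$. For $\epsilon\in(0,1)$, put $\mu_\epsilon=(1-\epsilon)\mu+\epsilon\nu$. Since $(1,\theta)w_\theta=0$,

$$w_\theta^\top M_0(\mu_\epsilon)w_\theta\le\tau^2,\qquad M_1(\mu_\epsilon)\preceq S,\qquad M_0(\mu_\epsilon)_{11}>0.$$

Lemma 2 gives a law $P'\in\mathcal P_d$ with the same $S$ and with the moments of $\mu_\epsilon$ up to order $k$. We choose all but $3(k+1)$ of its eigenvalues to be those of $\Sigma$.

The value $\theta$ lies in the sharp interval of every rotation of $P'$. Honesty therefore gives $\bar P'^n(\theta\in\hat C)\ge1-\eta$. By Thm. 1,

$$\limsup_{\epsilon\to0}\operatorname{TV}(\bar P^n,\bar P'^n)\le C(t/\sigma+\varepsilon_k),$$

and the claim follows. ∎

### A.5 Proof of Corollaries 2.1 and 2.2

Let $\Theta^{[u]}$ be the set (2) with every tolerance $tr_j$ replaced by $u$. Suppose $u_i\to0$, and let $\theta_i\in\Theta^{[u_i]}$ have witnesses $\mu_i$. Since $M_0(\mu_i)\succeq M_2(\mu_i)$,

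$$\tau^2\ge w_{\theta_i}^\top(M_2-u_iI)w_{\theta_i}.\tag{8}$$

As $(M_2)_{11}>0$, the $\theta_i$ are eventually bounded. The measures are bounded too, because $M_0(\mu_i)\preceq KM_1(\mu_i)\preceq KS$. Along a subsequence, $\theta_i\to\theta$ and $\mu_i\to\mu$ weakly, and $\mu$ witnesses $\theta\in\Theta_k$.

Taking $u_i=0$ shows that $\Theta_k$ is compact. The argument also shows that, for small $u$, the set $\Theta^{[u]}$ lies in any given neighborhood of $\Theta_k$ and is empty if $\Theta_k$ is empty. Corollary 2.1(a) now follows from Thm. 2(a), with $u=5r_k^{1/2}/\sigma$. Part (b) follows from Thm. 2(b) with $t=0$ and Fubini's theorem.

For the first claim of Corollary 2.2, reject when $\hat C_t$ is empty, with $t=r_k^{-1/2}$. For the second, take any level-$\eta$ test. The set that equals $\emptyset$ upon rejection and $\mathbb R$ otherwise is honest. Apply Corollary 2.1(b) to it at any point of $\Theta_k$. ∎

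### A.6 Proof of Thm. 3

We have $0<E_k<1$, because $1$ is not in the span and $Q=x^2$ has error below one. The first inclusion holds because $\mu_P\in\mathcal F_k^0(P)$.

For the second, let $\mu\in\mathcal F_k^0(P)$. The scalar measures $\nu=w_\theta^\top\mu_Pw_\theta$ and $\nu'=w_\theta^\top\mu w_\theta$ share their moments of orders $2,\dots,k$. For an optimal $Q$,

$$\nu(J)-\nu'(J)=\int(1-Q)\,d(\nu-\nu')\le E_k\big(\nu(J)+\nu'(J)\big).$$

Thus $\|\alpha-\theta\beta\|^2=\nu(J)\le\Gamma_k^2\nu'(J)$, as required.

For equality, the Hahn–Banach and Riesz theorems give a signed measure $\pi$ on $J$ of total variation one that annihilates $x^2,\dots,x^k$ and has $\pi(J)=E_k$. Its positive and negative parts have masses $\pi^\pm(J)=(1\pm E_k)/2$.

By Lemma 2, there is $P\in\mathcal P_d$ with $S=I$ whose moments up to order $k$ are those of $A\pi^+/\pi^+(J)$. In particular, $M_0=A$. The measure $A\pi^-/\pi^+(J)$ has the same moments of orders $2,\dots,k$ and has total mass $A/\Gamma_k^2\preceq I$. It therefore lies in $\mathcal F_k^0(P)$, and it witnesses every point of $\Theta(P,\Gamma_k\tau)$.

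It remains to compute. Optimizing the scale of $Q$ shows that $\Gamma_k^2$ is the minimum of $\max_JQ/\min_JQ$ over positive $Q$ in the span. This gives $\Gamma_2=K$.

For $k=3$, substitute $y=Kx\in[1,K]$ and take $Q=y^2(c-y)$, with $c=(K^2+K+1)/(K+1)$. This equals $K^2/(K+1)$ at both endpoints and has interior maximum $4c^3/27$. After rescaling, $1-Q$ equioscillates at three points. Since $x^2,x^3$ form a Chebyshev system on $J$, this $Q$ is optimal. The ratio of the two values is the stated $\Gamma_3^2$.

Finally, let $p_m$ be the Chebyshev polynomial of degree $m$ for $J$, normalized by $p_m(0)=1$. Among polynomials of degree at most $m$ with value one at zero, it has the least uniform norm on $J$, namely $2\varrho^m/(1+\varrho^{2m})$. Hence $E_k\ge\varrho^k$.

The roots of $p_{k-1}$ lie in $J$, so $|p_{k-1}'(0)|\le(k-1)K$. The polynomial $p_{k-1}(x)(1-p_{k-1}'(0)x)$ has value one and derivative zero at the origin, so it has the form $1-Q$. Its norm on $J$ is at most $2kK\varrho^{k-1}$. ∎

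### A.7 Proof of Thm. 4

Choose $k\ge2$ with $a<1-1/(k+1)$. Put $v=(1+1/K)/2$ and $h=(1-1/K)/4$. Rename $Z_2,\dots,Z_{2k+1}$ as $W_1,\dots,W_{2k}$, and consider the path

$$X-W_1-W_2-\cdots-W_{2k}-Z_1.$$

Under $P$, every variable has variance $v$, neighbors on the path have covariance $h$, and all other covariances vanish. Under $P'$, we also set $\operatorname{Cov}(W_k,W_{k+1})=0$. By Gershgorin's theorem, both joint covariance matrices have spectrum in $[v-2h,v+2h]=J$. Both laws have $\alpha=0$ and $\Sigma_{zx}\ne0$, so both lie in $\mathcal P_d$.

Under $P$, the coefficient $\beta_1$ is $h$ times the corner entry of the inverse of the tridiagonal covariance matrix of $(W_1,\dots,W_{2k},Z_1)$. The corresponding cofactor is $\pm h^{2k}$, so $b:=|\beta_1|$ is a positive constant. Under $P'$, the vector $\beta'$ is supported on $W_1,\dots,W_k$. Thus $\beta_1'=0$, and $\|\beta'\|\le Kh$.

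Apply Thm. 1 with $V=(X,Y,Z_1)^\top$ and instruments $Z_2,\dots,Z_d$. Both laws have $\operatorname{Cov}(V)=vI$, and their spectra differ in at most $2k$ places. For $2\le j\le k$, the entries of $M_j$ are sums over walks of length $j-2$ that start at $W_1$ or $W_{2k}$. No such walk uses the deleted edge, so the moments agree. After a uniform rotation of $Z_2,\dots,Z_d$, the two sample laws are therefore at total variation distance $o(1)$.

This rotation preserves $\alpha=0$ and $\beta_1$. The sharp interval of each rotation of $P$ thus lies in $[-\tau/b,\tau/b]$.

The rotated $\beta'$ is distributed as $\|\beta'\|\,(0,g)/\|g\|$, with $g$ standard Gaussian in $\mathbb R^{d-1}$. Its $L_p$ norm is at most $C/\omega_d$ with probability tending to one. This follows from the law of large numbers for finite $p$, together with a Gaussian union bound for $p=\infty$. On that event, every $\theta$ with $|\theta|\le\tau\omega_d/C$ lies in the sharp interval of the rotated $P'$.

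By honesty and the total variation bound, each such $\theta$ belongs to $\hat C$ with probability at least $1-\eta-o(1)$ under the rotated $P$, uniformly in $\theta$. Integrate over $\theta$, and choose $P_d$ to be a rotation for which the resulting bound on expected length holds. This proves the lower bound.

For the first upper bound, note that $\|\gamma\|\le d^{1/2-1/p}\|\gamma\|_p$. Run $\hat C_t$ with $k=2$, $t=r_2^{-1/2}$ and threshold $\tau'=d^{1/2-1/p}\tau$. This set is honest for the $L_p$ problem at level $1-o(1)$. With $V=(X,Y)^\top$ again, our laws have $S=vI$ and $M_2=\operatorname{diag}(h^2,0)$. By Thm. 2(a) and (8), with probability tending to one, every point of the set satisfies $|\theta|=O(\tau')$.

If $\Sigma$ is revealed, the sample mean of $(\Sigma^{-1}Z)_1V$ is unbiased for $(\beta_1,\alpha_1)^\top$, with variance at most $2K/n$ in each entry. The set

$$\{\theta:|\hat\alpha_1-\theta\hat\beta_1|\le\tau+n^{-1/4}(1+|\theta|)\}$$

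is honest at level $1-O(n^{-1/2})$. On our laws it converges to $[-\tau/b,\tau/b]$. ∎

### A.8 Proof of Propositions 1 and 2

Every $\mu\in\mathcal F_2^0(P)$ has $M_0(\mu)\succeq M_2=\Lambda^\top\Lambda$. Equality holds for $\mu=M_2\delta_1$, which is feasible because $M_2\preceq S$. This identifies $\Theta_2$. Minimizing $\|\Lambda w_\theta\|^2$ over $\theta$ completes the proof of Proposition 1.

For Proposition 2, put $c=\Sigma_{zx}$ and $e=(1,\theta^*)^\top$. Then $\mu_P=ee^\top\nu$, where $\nu$ is the spectral measure of $\Sigma$ at $\beta$. Let $\Sigma_m$ be the compression of $\Sigma$ to $\mathcal K=\operatorname{span}(c,\dots,\Sigma^{m-1}c)$, so that $\beta^{(m)}=\Sigma_m^{-1}c$. Let $\nu_m$ be the spectral measure of $\Sigma_m$ at $\beta^{(m)}$. It has $m'\le m$ atoms, all in $J$, and total mass $\|\beta^{(m)}\|^2$.

Since $\Sigma_m^ic=\Sigma^ic$ for $i\le m-1$, we have $c^\top\Sigma_m^ic=c^\top\Sigma^ic$ for $0\le i\le2m-1$. Hence $\nu_m$ and $\nu$ share their moments of orders $2,\dots,2m+1$. Also,

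$$\int x\,d\nu_m=\max_{y\in\mathcal K}\,(2c\cdot y-y^\top\Sigma y)\le c^\top\Sigma^{-1}c=\int x\,d\nu.$$

Therefore $ee^\top\nu_m\in\mathcal F^0_{2m+1}(P)$, and $\Theta_{2m+1}$ contains the stated interval.

For the converse, let $Q$ be the polynomial of degree at most $2m'-1$ that matches $x^{-2}$ and its derivative at the atoms of $\nu_m$. Even derivatives of $x^{-2}$ are positive on $J$. The Hermite remainder formula thus gives $x^2Q(x)\le1$ on $J$, with equality only at those atoms. Every $\mu\in\mathcal F^0_{2m+1}(P)$ then satisfies

$$w_\theta^\top M_0(\mu)w_\theta\ge\int x^2Q\,d(w_\theta^\top\mu w_\theta)=(\theta-\theta^*)^2\int x^2Q\,d\nu_m=(\theta-\theta^*)^2\|\beta^{(m)}\|^2.$$

This proves the formula.

Finally, $\|\beta\|^2-\|\beta^{(m)}\|^2=\int(1-x^2Q)\,d\nu$, which vanishes only if $\nu$ has at most $m$ atoms. Conversely, if $\nu$ has at most $m$ atoms, then $\beta\in\mathcal K$ and $\beta^{(m)}=\beta$. ∎
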